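# How Much of a Contextual MDP Must an Agent Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a contextual Markov decision process (CMDP, or block MDP), each of $Y$ contexts belongs to one of a few hidden states. Existing algorithms learn this mapping and store it. We ask how many bits an agent needs in order to do as well as if it had the mapping. For every communicating hidden MDP the answer is $\rho^*Y\pm O(\log^2Y)$, where $\rho^*$ is an explicit entropy. It vanishes for deterministic dynamics and is a Körner graph entropy for generic ergodic ones. For smaller budgets we determine the best achievable average reward. Finally, we give a spectral algorithm that attains these limits from a blank memory, after $\widetilde O(Y)$ steps of exploration and with only $o(Y)$ extra bits.

**Keywords:** Contextual Markov decision process, bounded memory, graph entropy, spectral method, regret.

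## 1 Introduction

A CMDP has a large observation space and a small hidden one. [Azizzadenesheli et al., 2016] showed that an agent can learn the mapping from contexts to hidden states and then perform essentially as if it had been told. They also observed that the mapping suffices for planning, so the emission probabilities need not be learned.

The mapping is itself a large object, with one entry per context. Once the hidden model is learned, it accounts for almost all of the agent's memory. How much of it is needed?

Two extreme cases suggest that the dynamics decide. If the hidden process is deterministic, an agent that has located itself once can ignore all later contexts. If the hidden state is redrawn at every step, the agent must remember the right action for every context. Between these extremes, the past narrows down the present state, and the stored table only has to settle what remains. An agent can also rewrite its memory as it goes, keeping whichever entries currently seem useful.

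We determine the exact tradeoff between memory and reward. An optimal agent stores a *set* of possible hidden states for each context, or a noisy label when memory is short, and combines it with its knowledge of the dynamics. Rewriting gains nothing to first order, and neither does being told the mapping in advance.

## 2 Summary of Results

Fix a communicating hidden MDP with $X$ states, $A$ actions and optimal average reward $\eta^*$. Let a fraction $\nu_x$ of the contexts belong to state $x$, and let $Y\to\infty$. For a channel $W$ on the hidden states, let $\eta(W)$ be the best average reward when the state is seen only through $W$. Define

$$V(\rho):=\sup\{\eta(W): I(\nu,W)\le\rho\},\tag{1}$$

where $I(\nu,W)$ is the mutual information across $W$ with input law $\nu$.

**Theorem (Informal).** *There is a number $\rho^*$, given by the finite formula (2), such that:*

1. *Sublinear regret takes $\rho^*Y\pm O(\log^2Y)$ bits, whatever the emission probabilities, for an agent that is shown the mapping at the start.*
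2. *With $\rho Y$ bits and uniform emissions, the best average reward tends to $V(\rho)$. This equals $\eta^*$ exactly when $\rho\ge\rho^*$.*
3. *Under separation and balance assumptions, a learner with $\rho Y$ bits that knows neither the mapping nor the hidden MDP attains $V(\rho)-o(1)$. If $\rho>\rho^*$, its regret after $N$ steps is $\widetilde O(Y+\sqrt N)$ with high probability.*

**Remark 1.** *The threshold can lie far below the cost of storing the optimal policy. Suppose the hidden state stays put or advances by one on an odd cycle, and the agent is rewarded for naming it. For uniform $\nu$, the policy takes $\log X$ bits per context, while $\rho^*=\log\frac{2X}{X-1}\to1$. Merging hidden states is also suboptimal. For $X=5$, the policy takes $2.32$ bits, the best merging takes $1.52$, and $\rho^*=1.32$.*

**Remark 2.** *Information in (1) is measured under $\nu$, which counts contexts, and not under the visit frequencies of a policy. A rarely visited state with many contexts is expensive to recognize.*

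## 3 Related Literature

[Azizzadenesheli et al., 2016] recover the mapping in a time proportional to $Y/O_{\min}^2$, where $O_{\min}$ is the least positive emission probability. [Du et al., 2019] identify hidden states through their backward transition probabilities, as we do. [Jedra et al., 2023] give nearly optimal decoding, and [van Vuren et al., 2025] use it to obtain regret $\widetilde O(Y+\sqrt N)$ in episodic models whose transition probabilities are all comparable. These algorithms keep a complete decoder. Ours has the same order of regret in $Y$ and $N$ for a fixed hidden MDP, allows sparse dynamics, and uses asymptotically the least possible memory. Its batchwise clustering follows the idea of memory-limited community detection in [Yun et al., 2014].

Mutual information constraints are a common model of bounded agents [Fox and Tishby, 2012, Shafieepoorfard et al., 2016, Abel et al., 2019]. Problem (1) is closest to the rationally inattentive control of [Shafieepoorfard et al., 2016]. There the constraint is postulated, and it is measured under the law of the controlled state. Here it is derived from a hard limit on stored bits. Coding runs across contexts rather than across time, so it causes no delay.

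[Kutay et al., 2026] study how a $B$-bit controller should summarize the history of a POMDP. [Nayebi, 2026] and [Yamin et al., 2026] identify distinctions that the memory of a low-regret agent must preserve. For a single decision, the memory needed for zero regret is the logarithm of a covering number; see, e.g., [arXiv:2612.50709]. We know of no earlier determination of the memory rate for CMDPs.

Graph entropy is due to [Körner, 1973]. Its role in coding with side information is developed in [Alon and Orlitsky, 1996, Orlitsky and Roche, 2001]. In our problem the side information is the agent's own past, which was decoded from the same table.

We borrow four proof ideas: type covering [Csiszár and Körner, 2011], counting shattered sets as a potential [Alon et al., 2021], conditioning on random samples to remove correlations [Montanari, 2008, Raghavendra and Tan, 2012], and the good-times argument of [Pliss, 1972].

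## 4 Preliminaries

The hidden MDP $M$ has states $\mathcal X$, actions $\mathcal A$ and transitions $T(x'|x,a)$. It is communicating. Rewards are Bernoulli with mean $R(x,a)$, drawn independently of the next state. A mapping $\phi:[Y]\to\mathcal X$ splits the contexts into blocks. In state $x_t$ the context $y_t$ is drawn afresh from a law $O(\cdot|x_t)$ whose support is $\phi^{-1}(x_t)$. The regret is $Reg_N=N\eta^*-\sum_{t\le N}r_t$.

Let $\Phi(\nu)$ be the set of mappings with block sizes $\nu_xY$, where every $\nu_x>0$. We fix $M$ and $\nu$, and let $Y$ grow through values that make these sizes integers. Constants may depend on all fixed quantities, but not on $Y$, $N$ or $\phi$. Logarithms are binary, and $\widetilde O$ hides logarithmic factors. Recall that $|\Phi(\nu)|\ge(Y+1)^{-X}2^{YH(\nu)}$.

A **$B$-bit agent** holds $m_t\in\{0,1\}^B$. It chooses $a_t$ from $(m_t,y_t)$ and $m_{t+1}$ from $(m_t,y_t,a_t,r_t)$, possibly at random. Only bits carried between steps are counted. An **advised** agent may also use $M$, $\nu$, the time $t$ and a free random tape, and its initial memory may depend on $\phi$. Our lower bounds hold for advised agents, and therefore for all learners.

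Call $(x,a)$ **optimal** if some deterministic stationary policy plays $a$ at $x$ and has $x$ in a recurrent class of average reward $\eta^*$.

**Lemma 1.** *There is a function $\Delta\ge0$, vanishing exactly on optimal pairs, such that $Reg_N-\sum_{t\le N}\Delta(x_t,a_t)$ is a bounded term plus a mean-zero martingale with bounded increments.*

All proofs are in the Supplementary.

## 5 Memory for Optimal Reward

### 5.1 Sufficient Families

Let $\mathcal F$ be a family of nonempty sets covering $\mathcal X$, and consider the following game. The agent picks the initial state. After each action, an adversary picks a reward and a next state of positive probability, together with a set $S\in\mathcal F$ containing that state. The agent sees only the reward and $S$. We call $\mathcal F$ **sufficient** if the agent can ensure that every pair it plays is optimal.

The set of states consistent with the history can be updated from each action, reward and $S$. Hence this is a safety game on fewer than $2^X$ positions. An agent that can survive $2^X$ rounds can survive forever, using a strategy that remembers only this set.

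Define

$$H(\mathcal F,\nu):=\min_{x\sim\nu,\ x\in S\in\mathcal F}I(x;S),\qquad \rho^*:=\min_{\mathcal F\text{ sufficient}}H(\mathcal F,\nu).\tag{2}$$

The first minimum is over joint laws of $(x,S)$. The family of singletons is sufficient, so $\rho^*\le H(\nu)$. When $\mathcal F$ consists of the independent sets of a graph $G$, the first quantity is Körner's entropy $H(G,\nu)$.

### 5.2 Guarantee on Memory

The upper bound uses a standard code.

**Lemma 2.** *Fix a length $b$ and a channel $W$ with $Z$ outputs. To each word $u\in\mathcal X^b$, with empirical law $\nu_u$, one can assign an output word whose joint counts with $u$ differ from $b\nu_u(x)W(z|x)$ by less than one. The output word has a prefix-free description of $bI(\nu_u,W)+O(Z\log(b+1))$ bits.*

For the lower bound we must extract a table of sets from an arbitrary memory state. Say that $\Psi\subseteq\mathcal X^Y$ **realizes** a pattern $(S_1,\dots,S_k)$ of nonempty subsets of $\mathcal X$ if there is a tuple $(y_1,\dots,y_k)$, called a witness, with

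$$S_1\times\dots\times S_k\subseteq\{(\psi(y_1),\dots,\psi(y_k)):\psi\in\Psi\}.$$

**Lemma 3.** *Fix $d$. Every $\Phi\subseteq\mathcal X^Y$ is covered by $2^{O(\log^2Y)}$ boxes $\prod_yS_y$. Each box meets $\Phi$, and $\Phi$ realizes every pattern of length at most $d$ whose entries are sides of that box.*

**Theorem 1 (Memory Threshold).** *Fix any emission law for each $\phi\in\Phi(\nu)$. Let $B^*$ be the least $B$ for which an advised $B$-bit agent has $Reg_N/N\to0$ with probability at least $1/2$ on every $\phi$. Then*

$$\rho^*Y-O(\log^2Y)\le B^*\le\rho^*Y+O(\log Y).$$

Thus $B^*$ is either $O(\log Y)$ or $\Theta(Y)$. Deterministic dynamics fall in the first case, because $\{\mathcal X\}$ is then sufficient.

Now suppose that $0<R<1$, that each state has exactly one optimal action $\pi^*(x)$, and that the chain of $\pi^*$ is irreducible. This holds for generic rewards when every policy is ergodic. A **conflict** is a pair of equally long paths of this chain that start together and end in states with different optimal actions. A graph on $\mathcal X$ **resolves** the conflict if the two paths are at adjacent vertices at some common time.

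**Corollary 1.** *In this setting, $\rho^*$ is the minimum of $H(G,\nu)$ over graphs that resolve all conflicts. In particular:*

*(a) If all transitions under $\pi^*$ are positive, then $\rho^*$ is the entropy of $\pi^*(x)$ for $x\sim\nu$.*

*(b) If the successors of each state under $\pi^*$ have distinct optimal actions, then $\rho^*=H(G,\nu)$, where $G$ joins states that share a predecessor.*

## 6 Reward Below the Threshold

### 6.1 Channels

Let $W$ be a channel from $\mathcal X$ to a finite set. In the POMDP $M_W$, the agent sees $z_t\sim W(\cdot|x_t)$, acts, and sees the reward. Over randomized history-dependent policies and initial states $x$, put

$$v_L(W)=\max_\pi\max_x\mathbb E^\pi_x\sum_{t\le L}r_t,\qquad u_L(W)=\max_\pi\min_x\mathbb E^\pi_x\sum_{t\le L}r_t.$$

Since $v_L$ is subadditive, $\eta(W):=\lim v_L(W)/L$ exists. We need the convergence to be uniform over channels.

**Lemma 4.** *There is a constant $C$, depending only on $M$, such that for all $W$ and $L$,*

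$$\frac{u_L(W)}L\le\eta(W)\le\frac{v_L(W)}L\le\frac{u_L(W)}L+CL^{-1/3}.$$

### 6.2 Guarantee on Reward

**Theorem 2 (Reward–Memory Tradeoff).** *The function $V$ is continuous on $(0,\infty)$, and $V(\rho)=\eta^*$ if and only if $\rho\ge\rho^*$. Let $\rho>0$, let $\phi$ be uniform on $\Phi(\nu)$, and let emissions be uniform on blocks. Every advised agent with at most $\rho Y$ bits satisfies*

$$\limsup_{N\to\infty}\frac1N\mathbb E\sum_{t\le N}r_t\le V(\rho)+O(Y^{-1/16}),$$

*and some such agent attains $V(\rho)-o(1)$.*

If $T(\cdot|x,a)=\nu$ for all $(x,a)$, then $1-V$ is Shannon's distortion–rate function for the distortion $1-R$. Theorem 2 extends that case to controlled dynamics.

## 7 Learning Within the Budget

**Assumption 1 (Separation).** *The vectors $(T(x'|x,a))_{x,a}$, for $x'\in\mathcal X$, are pairwise non-proportional.*

**Assumption 2 (Balance).** *For a constant $\kappa$ and all $y$, we have $\kappa^{-1}\le Y\cdot O(y|\phi(y))\le\kappa$.*

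Assumption 1 covers both settings of [Azizzadenesheli et al., 2016]: invertible transition matrices, and connected deterministic dynamics.

### 7.1 Spectral Learning Method

The learner may never have room for the whole mapping, so it must compress each piece before learning the next. Put

$$\ell=\lceil\log^2Y\rceil,\qquad n=\lceil Y/\ell^4\rceil,\qquad s=\sqrt n/Y,\qquad j=\lceil\log\log Y\rceil.$$

A **draw** plays $\mathrm{Bin}(\ell,1/2)$ uniformly random actions, and then records one transition $(y,a,y')$ with $a$ uniform, along with its reward.

The learner picks a uniformly random set $\mathcal L$ of $n$ contexts. It makes $Y\ell^6$ draws and stores those with $y,y'\in\mathcal L$. Their frequencies form a matrix $\widehat P$ with rows $(y,a)$ and columns $y'$. Let $\Pi$ project onto its top $X$ left singular vectors. It is recomputed from the stored draws when needed.

A **sweep** goes through all contexts in $O(\ell^4)$ batches of size at most $n$. For each batch, the learner does the following.

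1. It draws until each member $y'$ has appeared $\ell^6$ times as the last coordinate. Of these first $\ell^6$ appearances, it stores those with $y\in\mathcal L$, with their index.
2. It represents an appearance by the basis vector of $(y,a)$ if $y\in\mathcal L$, and by zero otherwise. It averages these vectors in $\ell$ runs of $\ell^5$ and applies $\Pi$. The *signature* of $y'$ is the coordinatewise median of the results, in the basis of singular vectors.
3. It gives $y'$ the label of a representative whose signature is within $s\ell^{-1/4}$. If there is none, $y'$ becomes a new representative.

The batch data are then erased, except for those of the representatives, which are kept across sweeps.

**Lemma 5.** *Under Assumptions 1 and 2, with probability $1-Y^{-\omega(1)}$, a sweep labels every context correctly, up to one fixed renaming of the states. Together with the construction of $\Pi$, it takes $\widetilde O(Y)$ steps and $O(Y/\ell)$ bits.*

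### 7.2 Compression and Control

**Algorithm 1** (input: $X,A,Y,\rho$)

**Phase (i).** Construct $\Pi$ and make one sweep. Keep the block sizes and the labels of $\mathcal L$.

**Phase (ii).** Make $Y$ draws, and estimate $T$ and $R$ by conditional frequencies among those with $y,y'\in\mathcal L$. Treat a recurrent class of a deterministic policy as optimal if its estimated average reward is within $Y^{-1/4}$ of the best. Compute $\rho^*$ from these estimates.

**Phase (iii).** Choose a channel $W$.

- *Exact mode*, if $\rho^*\le\rho-1/j$: take a set-valued channel attaining (2).
- *Lossy mode*, otherwise: maximize the estimated $u_j(W)$ over channels with $j$ outputs and $I(\nu,W)\le\rho-1/j$.

Split the contexts into groups of size $\ell$. Store $\lceil\sqrt Y\rceil$ independent uniform permutations of $[\ell]$, and assign them cyclically to the groups. Make a second sweep, with batches that are unions of groups. Permute the labels of each group, encode them by Lemma 2, and keep only the code. This assigns an output $z(y)$ to each context. For the fewer than $\ell$ leftover contexts, store a sample from $W(\cdot|\phi(y))$.

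**Phase (iv).** In exact mode, act uniformly until a context of $\mathcal L$ reveals the initial state of the winning strategy. Then follow that strategy with the sets $z(y_t)$. In lossy mode, repeat the $j$-step policy that attains the estimated $u_j(W)$, with observations $z(y_t)$.

### 7.3 Guarantee on Regret

**Theorem 3 (Learning).** *Let $\rho>0$ and let Assumptions 1 and 2 hold. For large $Y$, with probability at least $1-1/Y$, Algorithm 1 never exceeds $\rho Y$ bits, finishes exploring in $\widetilde O(Y)$ steps, and satisfies*

$$\liminf_{N\to\infty}\frac1N\sum_{t\le N}r_t\ge V(\rho)-o(1).$$

*If $\rho>\rho^*$, it also plays only optimal pairs after exploring. In that case, for each $N$, with probability at least $1-1/Y-\delta$,*

$$Reg_N\le\widetilde O(Y)+O\big(\sqrt{N\log(2/\delta)}\big).$$

Aborting on overflow makes the memory bound hold surely. By Theorem 1, the regret guarantee is impossible for every $\rho<\rho^*$.

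## 8 Conclusion

The memory that a CMDP demands is set by the ambiguity its dynamics leave unresolved. We found the threshold for optimal reward, the whole tradeoff below it, and a learner that attains both.

Our constants depend on the hidden MDP, including its reward gaps, and we have not bounded the computation within a step. It remains open whether the $O(\log^2Y)$ term can be reduced to $O(\log Y)$, and how quickly one can learn within the budget when emissions are unbalanced.

## Supplementary

### S.1 Memory Threshold

**Proof of Lemma 1.** Consider the linear program that maximizes expected reward over invariant state–action distributions. Its value is $\eta^*$, and its vertices are the stationary laws of recurrent classes of deterministic policies [Puterman, 1994]. So the optimal pairs form the union of the supports of its solutions.

By strict complementarity [Goldman and Tucker, 1956], some dual solution $h$ has slack

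$$\Delta(x,a)=\eta^*-R(x,a)+h(x)-\sum_{x'}T(x'|x,a)h(x')\ge0$$

vanishing exactly on this union. Sum this identity along the trajectory. ∎

**Proof of Lemma 2.** For each type $\nu_u$, round the numbers $b\nu_u(x)W(z|x)$ up or down to integers $c(x,z)$ with the same row sums. Let $I_c$ be the mutual information of $c/b$. On $[0,b]$, the function $t\log t$ changes by $O(\log(b+1))$ when $t$ changes by at most one. Hence $bI_c\le bI(\nu_u,W)+O(Z\log(b+1))$.

Take a uniformly random word whose letter counts are the column sums of $c$. By counting types, it has joint counts $c$ with $u$ with probability at least $p=(b+1)^{-XZ}2^{-bI_c}$. By a union bound, some list of $\lceil(1+b\ln X)/p\rceil$ words serves every $u$ of this type. Describe the type and the position in the list. ∎

**Proof of Lemma 3.** For a pattern $\sigma$ of length less than $d$, let $w_\sigma(\Psi)$ count its witnesses. The empty pattern has one witness if $\Psi\ne\emptyset$, and none otherwise. Put $\Psi_{y,x}=\{\psi\in\Psi:\psi(y)=x\}$ and

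$$S_y(\Psi)=\Big\{x:\ w_\sigma(\Psi_{y,x})\ge\big(1-\tfrac1{2X}\big)w_\sigma(\Psi)\text{ for all }\sigma\Big\}.$$

Given $\phi\in\Phi$, start from $\Psi=\Phi$. While some $y$ has $\phi(y)\notin S_y(\Psi)$, replace $\Psi$ by $\Psi_{y,\phi(y)}$.

Each replacement multiplies some positive $w_\sigma$ by less than $1-1/(2X)$, and increases none. There are $O(1)$ patterns, and each count is an integer at most $Y^d$. So the process stops after $O(\log Y)$ replacements. The final $\Psi$ is determined by the list of pairs $(y,\phi(y))$ used, which leaves $2^{O(\log^2Y)}$ possibilities. Both $\Psi$ and the box $\prod_yS_y(\Psi)$ contain $\phi$.

We show by induction on length that $\Psi$, and hence $\Phi$, realizes the required patterns. It realizes the empty pattern. Suppose it realizes $\sigma$, of length less than $d$, and let $S=S_y(\Psi)$. For each $x\in S$, passing to $\Psi_{y,x}$ loses at most a fraction $1/(2X)$ of the witnesses of $\sigma$. So one witness survives for all $x\in S$. Appending $y$ to it gives a witness for $(\sigma,S)$. ∎

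**Proof of Theorem 1.** *Upper bound.* Apply Lemma 2 to the word $\phi$ and a channel attaining (2). Zero entries of the channel give zero counts, so every $y$ receives a set $S_y\ni\phi(y)$ from the sufficient family.

Store the code and one context of the winning strategy's initial state. Act uniformly until that context appears, which happens almost surely. Then follow the strategy, using $X$ more bits. By Lemma 1, $Reg_N/N\to0$ almost surely.

*Lower bound, step 1: one memory state serves many mappings.* Draw $\phi$ uniformly, and cut time into windows of length $L=2^X$. Let $p_i$ be the probability of a non-optimal play in window $i$, given $\phi$, the tape, and the past up to the window's first hidden state. Given its tape, the agent is deterministic. Hence $p_i$ is either zero or at least some $p>0$ that does not depend on $i$.

By Lemma 1 and the martingale strong law, the fraction of windows with $p_i>0$ tends to zero almost surely on the event $Reg_N/N\to0$. So some window has $\mathbb P(p_i=0)\ge1/4$.

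For a fixed tape, this $p_i$ depends only on $\phi$ and on the memory and hidden state at the start of the window. By averaging and pigeonhole, there are a tape, a memory value, a state $x$ and a set $\Phi\subseteq\Phi(\nu)$ with

$$|\Phi|\ge\frac{|\Phi(\nu)|}{4X2^B},\tag{3}$$

such that the resulting deterministic $L$-step rule, started in $x$, never errs under any mapping in $\Phi$.

*Step 2: each box gives a sufficient family.* Apply Lemma 3 to $\Phi$ with $d=4^X$, and let $\mathcal F$ be the family of sides of one box. The box contains a surjective mapping, so $\mathcal F$ covers $\mathcal X$. The pattern that lists every member of $\mathcal F$ exactly $L$ times has a witness $(y_{i,S})_{i\le L,\,S\in\mathcal F}$.

Play the game from $x$ as follows. On seeing $S$ in round $i$, feed $y_{i,S}$ to the rule, play its action, and pass on the reward. In round one, use any $S\ni x$.

Consider any play, with states $x_i\in S_i$. By the witness property, some $\psi\in\Phi$ has $\psi(y_{i,S_i})=x_i$ for all $i$. The simulated trajectory has positive probability under $\psi$, so all its pairs are optimal. The strategy survives $2^X$ rounds, and $\mathcal F$ is sufficient.

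*Step 3: counting.* Let $\psi$ be uniform on the members of $\Phi$ in the box, and let $y$ be an independent uniform context. Then $\psi(y)\sim\nu$ and $\psi(y)\in S_y\in\mathcal F$. Therefore

$$H(\psi)\le YH(\psi(y)\mid y)\le YH(\psi(y)\mid S_y)\le Y(H(\nu)-\rho^*).$$

Summing over boxes gives $\log|\Phi|\le Y(H(\nu)-\rho^*)+O(\log^2Y)$. Comparing with (3) proves the bound. ∎

**Proof of Corollary 1.** We claim that $\mathcal F$ is sufficient if and only if no conflict has its two states in a common member of $\mathcal F$ at every time.

If there is no such conflict, all paths consistent with the agent's observations call for the same action. If there is one, truncate it at the first disagreement of optimal actions. By irreducibility, the adversary can lead the agent to its start. It can then show identical sets and rewards along both paths, and the agent errs on one of them.

Thus $\mathcal F$ is sufficient exactly when the graph of pairs lying in no common member resolves all conflicts. Enlarging $\mathcal F$ to all independent sets of that graph preserves the graph and cannot increase $H(\mathcal F,\nu)$. This proves the formula.

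In (a), one-step conflicts force every edge between states with different optimal actions, and these edges resolve all conflicts. The entropy of this complete multipartite graph is that of $\pi^*(x)$. In (b), one-step conflicts force every edge of $G$, and $G$ resolves any conflict at the time its paths first split. ∎

In Remark 1, take $R(x,a)=3/4$ if $a=x$ and $1/4$ otherwise. Case (b) applies, and $G$ is the cycle. Its independent sets have size at most $(X-1)/2$, so $I(x;S)\ge\log\frac{2X}{X-1}$. A uniform rotation of a largest independent set gives equality. A merging must be a proper coloring, and for $X=5$ the best one has entropy $H(\frac25,\frac25,\frac15)$.

### S.2 Reward–Memory Tradeoff

**Proof of Lemma 4.** Subadditivity gives $\eta\le v_L/L$. Repeating a policy gives $ku_L\le v_{kL}$, so $u_L/L\le\eta$.

For the last inequality, put $\alpha=L^{-1/3}$ and $g=v_L/L-\alpha$. We may assume $g>0$. Run a policy and initial state attaining $v_L$, and let $G_t=\sum_{i\le t}(r_i-g)$. Call $t\in\{0,\dots,L-1\}$ *good* if $G_i\ge G_t$ for all $t\le i\le L$.

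As $t$ goes from $0$ to $L$, the quantity $\min_{t\le i\le L}G_i$ rises from at most $0$ to $G_L$. It rises only after good times, and by at most one each time. So the expected number of good times is at least $\mathbb EG_L=\alpha L$.

Let $k=\lceil\alpha L/2\rceil$. Some $t\le L-k$ is then good with probability at least $\alpha/2$. Condition on a suitable history and next hidden state. This gives a state $x$ and a policy $\sigma$ such that, started in $x$, the first $k$ partial sums of $r-g$ are nonnegative with probability at least $\alpha/2$.

An *attempt* first plays uniformly random actions for a number of steps uniform on $\{0,\dots,X-1\}$. It then runs $\sigma$ until that policy's partial sum is negative or $k$ steps have passed. Since $M$ is communicating, $\sigma$ starts in $x$ with probability at least some $q(M)>0$. So the conditional expected length of an attempt is at least $q\alpha k/2\ge qL^{1/3}/4$. Its length is at most $X+L$.

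Repeat attempts from any initial state. By Wald's argument, the expected number begun within $L$ steps is $O(L^{2/3})$. The sum of $r-g$ over any initial part of an attempt is at least $-X$. Hence $u_L\ge gL-O(L^{2/3})=v_L-O(L^{2/3})$. ∎

**Proof of Theorem 2.** *Continuity.* Erasing the output of $W$ with probability $\delta$ multiplies its information by $1-\delta$ and lowers $v_L$ by at most $\delta L^2$. Lemma 4 with $L=\lceil\delta^{-3/4}\rceil$ gives

$$V((1-\delta)\rho)\ge V(\rho)-O(\delta^{1/4}),\tag{4}$$

uniformly in $\rho$. Since $V$ is nondecreasing, it is continuous on $(0,\infty)$.

*The threshold.* A channel attaining (2) has $v_L\ge L\eta^*-O(1)$ by Lemma 1, so $V(\rho^*)=\eta^*$.

Now let $I(\nu,W)\le\rho<\rho^*$. With input law $\nu$, let $q$ be the output law and $p_z$ the posterior given $z$. For small $\theta>0$, put

$$S(z)=\{x:p_z(x)\ge\theta\},\qquad\mathcal F=\{S:q(S(z)=S)\ge\theta\}.$$

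The event $x\in S(z)\in\mathcal F$ fails with probability at most $(X+2^X)\theta$. When this is below $\min_x\nu_x$, the family $\mathcal F$ covers $\mathcal X$. On the failure event, replace $S(z)$ by a member of $\mathcal F$ containing $x$. Data processing and uniform continuity of mutual information on a fixed alphabet then give $H(\mathcal F,\nu)<\rho^*$, for a small $\theta$ independent of $W$. So $\mathcal F$ is not sufficient.

Let $q_S=q(\cdot\mid S(z)=S)$. Bayes' rule gives $W(\cdot|x)\ge\theta^2q_S$ whenever $x\in S\in\mathcal F$. Any policy for $M_W$, from any state, becomes a strategy in the game if we feed it $z\sim q_S$ on seeing $S$. In round one, use any $S$ containing the initial state.

For each fixing of its randomness, this strategy loses some play of $2^X$ rounds. An adversary that moves uniformly at random therefore defeats it with probability bounded below by a positive constant. Step by step, the trajectory law in $M_W$ dominates a constant multiple of the law in this game. So every $2^X$ steps of $M_W$ contain a non-optimal play with probability at least $c>0$, independently of $W$. By Lemma 1, $V(\rho)<\eta^*$.

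*The bound for arbitrary agents.* Condition on the tape. Fix a time $t$ and let $U=(m_t,x_t)$. Put

$$L=\lceil Y^{1/4}\rceil,\qquad J=\lceil Y^{1/2}\rceil,\qquad\Lambda=\sum_x\log(1/\nu_x).$$

A *panel* consists of one independent uniform context from each block. Let $\xi_1,\xi_2,\dots$ be panels that are independent given $(\phi,U)$. By exchangeability,

$$e_k=H(\xi_{k+1}\mid U,\xi_1,\dots,\xi_k)$$

is nonincreasing. It lies between $X\log Y-\Lambda$ and $X\log Y$. So some $k<JL$ has $e_k-e_{k+L}\le\Lambda/J$. Put $Q=(U,\xi_1,\dots,\xi_k)$.

Generate the context at time $t+i-1$, for $1\le i\le L$, by reading the entry of $\xi_{k+i}$ at the current hidden state. This reproduces the true process. Given $Q$, these $L$ panels have a common marginal. Their expected divergence from the product of their marginals is

$$\sum_{i=0}^{L-1}(e_k-e_{k+i})\le L\Lambda/J.$$

If they were independent given $Q$, the agent would be running a policy in $M_{W_Q}$, where

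$$W_Q(y|x)=\frac{\mathbb P(\phi(y)=x\mid Q)}{\nu_xY}.$$

By Pinsker's inequality and Lemma 4, the expected reward per step in these $L$ steps is at most

$$\mathbb E\,\eta(W_Q)+CL^{-1/3}+\sqrt{L\Lambda/J}.\tag{5}$$

It remains to bound the information in $W_Q$. With input law $\nu$, its output $y$ is uniform, and the posterior is the law of $\phi(y)$ given $Q$. For each value $\omega$ of $Q$, subadditivity of entropy gives

$$YI(\nu,W_\omega)\le YH(\nu)-H(\phi\mid Q=\omega).$$

The variable $Q$ has at most $2^BXY^{kX}$ values. With probability at least $1-1/Y$, it takes a value of probability at least $(2^BXY^{kX+1})^{-1}$. Also $\mathbb P(Q=\omega\mid\phi)\le2^{k\Lambda}Y^{-kX}$. For such a value, Bayes' rule bounds the posterior probability of every mapping by $XY2^{B+k\Lambda}/|\Phi(\nu)|$. Hence

$$I(\nu,W_\omega)\le\frac{B+k\Lambda+O(\log Y)}Y\le\rho+O(Y^{-1/4}).$$

By (4), expression (5) is at most $V(\rho)+O(Y^{-1/16})$. Sum over consecutive windows.

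*Achievability.* Use the lossy mode of Phases (iii) and (iv), with the true $M$ and $\phi$, and give the code as advice. Its analysis below does not use Assumption 1. ∎

### S.3 Learning

Below, "w.o.p." means with probability $1-Y^{-\omega(1)}$.

**Proof of Lemma 5.** Under uniform actions the hidden chain is irreducible, with stationary law $\mu>0$. A draw first runs its lazy version for $\ell$ steps. So the first $Y^2$ draws can be coupled w.o.p. with independent samples from

$$P(y,a,y')=w(y')\,f_{\phi(y')}(y,a).$$

Here, writing $x=\phi(y)$ and $x'=\phi(y')$,

$$w(y')=\mu(x')O(y'|x'),\qquad f_{x'}(y,a)=O(y|x)\,\beta_{x'}(x,a),\qquad\beta_{x'}(x,a)=\frac{\mu(x)T(x'|x,a)}{A\mu(x')}.$$

The probability vectors $\beta_{x'}$ are distinct by Assumption 1, and $w(y')=\Theta(1/Y)$ by Assumption 2.

Hoeffding's inequality for sampling without replacement gives, w.o.p.,

$$O(\mathcal L|x)=\frac nY\big(1+O(Y^{-1/3})\big)\quad\text{for all }x.\tag{6}$$

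So $\mathcal L$ contains $\Theta(n)$ contexts of each block. Restrict $f_x$ to $\mathcal L\times\mathcal A$, and let $w_x$ be the restriction of $w$ to $\mathcal L\cap\phi^{-1}(x)$. Then, for $x\neq x'$,

$$\|f_x\|_\infty=O(1/Y),\qquad\|f_x-f_{x'}\|_2=\Omega(s),\qquad\|w_x\|_2=\Theta(s).$$

*The subspace.* The mean of $\widehat P$ is $P_{\mathcal L}=\sum_xf_xw_x^\top$. Its row and column sums are $O(s^2)$.

We use the matrix Bernstein inequality [Tropp, 2012]. For independent centered $d_1\times d_2$ matrices $Z_i$ of norm at most $c$, it states that

$$\mathbb P\Big(\big\|\textstyle\sum_iZ_i\big\|\ge t\Big)\le(d_1+d_2)\,e^{-t^2/(2\sigma^2+2ct/3)},$$

where $\sigma^2=\max\{\|\sum\mathbb EZ_iZ_i^\top\|,\|\sum\mathbb EZ_i^\top Z_i\|\}$. For our $Y\ell^6=\Theta(\ell^2/s^2)$ draws, $c=2$ and $\sigma^2=O(\ell^2)$. Taking $t=\ell^{3/2}$ gives $\|\widehat P-P_{\mathcal L}\|=O(s^2/\sqrt\ell)$ w.o.p.

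Since $P_{\mathcal L}$ has rank at most $X$, we have $\|(I-\Pi)P_{\mathcal L}\|\le2\|\widehat P-P_{\mathcal L}\|$. The vectors $w_x$ have disjoint supports, so $P_{\mathcal L}w_x=\|w_x\|_2^2f_x$. It follows that $\|(I-\Pi)f_x\|_2=O(s/\sqrt\ell)$. The points $\Pi f_x$ are therefore $\Omega(s)$ apart.

*The signatures.* The vectors representing appearances of a context of block $x$ are independent with mean $f_x$. After projection, their second moment is at most $\|f_x\|_\infty\operatorname{tr}\Pi=O(1/Y)$. An average of $\ell^5$ of them has mean squared error $O(s^2/\ell)$, so it lies within $O(s/\sqrt\ell)$ of $\Pi f_x$ with probability at least $0.9$.

The coordinatewise median of $\ell$ such averages has error $O(s/\sqrt\ell)$ w.o.p. By a union bound, the threshold $s\ell^{-1/4}$ makes every comparison correct.

*Resources.* W.o.p., each batch takes $O(Y\ell^6)$ draws, so a sweep takes $O(Y\ell^{11})$ steps. The matrix $\widehat P$, the current batch and the representatives together hold $O(n\ell^2)$ records of $O(\log Y)$ bits. With the counters and $\mathcal L$, this is $O(Y/\ell)$ bits. ∎

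**Proof of Theorem 3.** By Lemma 5, both sweeps are correct w.o.p. In particular, the learner knows $\nu$ exactly.

*The hidden model.* In Phase (ii), each pair $(x,a)$ receives $\Theta(Y/\ell^8)$ retained draws w.o.p. Their next label has law proportional to $T(x'|x,a)O(\mathcal L|x')$. By (6) and Hoeffding's inequality, the estimated transition and reward laws have error $O(Y^{-1/3})$ and exactly the true supports.

The recurrent classes of all deterministic policies are therefore correct, and their average rewards have error $O(Y^{-1/3})$. For large $Y$, the tolerance $Y^{-1/4}$ selects exactly the optimal classes, including ties. So the learner finds the true game and the true $\rho^*$.

*Memory.* Mutual information is concave in the input law. By Lemma 2, the group codes occupy at most

$$YI(\nu,W)+O\big(Yj\log\ell/\ell\big)$$

bits. Everything else occupies $O(Y/\ell)$ bits, since the channel, codebooks and policy are fixed functions of the stored estimates. As $I(\nu,W)\le\rho-1/j$ and $j^2\log\ell=o(\ell)$, the total is at most $\rho Y$.

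*Exact mode.* This mode is chosen whenever $\rho>\rho^*$ and $Y$ is large. Each $z(y)$ contains $\phi(y)$ and belongs to a sufficient family. By (6), the initial state is recognized within $\widetilde O(Y)$ steps w.o.p. All later pairs are optimal. Lemma 1 gives average reward $\eta^*$, and with Azuma's inequality it gives the regret bound.

*Lossy mode.* Given the stored code, $z(y_t)$ is an output of the channel

$$W'(z|x)=\sum_yO(y|x)\mathbf 1\{z(y)=z\}.$$

Suppose a group contains $b_x$ contexts of block $x$. Given its permuted word, each of them is uniform among the positions labelled $x$. By Lemma 2, each receives $z$ with probability within $1/b_x$ of $W(z|x)$. Summing over groups gives $|\mathbb EW'(z|x)-W(z|x)|\le\kappa/\ell$.

Each independent permutation affects emission mass $O(Y^{-1/2})$. By Hoeffding's inequality, all entries of $W'-W$ are $O(1/\ell)$ w.o.p. So corresponding rows differ by $O(j/\ell)$ in total variation.

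Replacing the estimated MDP and $W$ by the true MDP and $W'$ therefore changes any expected $j$-step reward by

$$O\big(j^2(j/\ell+Y^{-1/3})\big)=o(1).$$

Fix any channel $W_0$ with $I(\nu,W_0)<\rho$. For large $Y$ it is a candidate in Phase (iii). By Lemma 4, each repetition of the chosen policy then has conditional expected reward at least

$$u_j(W_0)-o(1)\ge j\eta(W_0)-o(j).$$

By continuity of $V$, we can take $\eta(W_0)$ arbitrarily close to $V(\rho)$. The martingale strong law gives the claimed average reward. ∎
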